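# Exact risk asymptotics for supersmooth densities observed with ordinary smooth noise

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Density deconvolution; exact constants; minimax estimation; ordinary smooth noise; stationary phase; supersmooth functions.

*Abstract:* A density from a class of supersmooth functions is estimated from $n$ observations with additive noise of known law. The noise has a moment of some positive order, and the modulus of its characteristic function is at least a multiple of $(1+|u|)^{-s}$. We compute the minimax $\mathbb L_2$ risk with an error $O(n^{-1-c})$, $c>0$. We also compute the pointwise and sup-norm minimax risks up to terms negligible with respect to their classical rates. This gives exact constants whenever these rates are the true ones. They are not always so: for $s>1/2$, the pointwise rate depends on the phase of the characteristic function. For such $s$, we find all the possible exponents of $\log n$ in this rate when the modulus is of exact order $|u|^{-s}$ and the noise density has an integrable polynomial envelope.

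## 1. INTRODUCTION

Suppose that we observe $Y_i=X_i+\varepsilon_i$, $i=1,\dots,n$, where all the variables $X_i,\varepsilon_i$ are independent, the $X_i$ have an unknown density $f$ and the $\varepsilon_i$ have a known law $G$. The observations have density $f^Y=f*G$. Write $\Phi^h(u)=\int e^{-iux}h(x)dx$ and $\Phi^\varepsilon(u)=Ee^{-iu\varepsilon_1}$. Given $\alpha,r,L>0$, put $a(u)=\exp(\alpha|u|^r)$ and let $f$ range over

$$\mathcal A=\{f\text{ density}:\ \mathcal N(f)^2\le L\},\qquad \mathcal N(h)^2=\frac1{2\pi}\int|\Phi^h(u)|^2a(u)^2du. \tag{1}$$

Our assumption on the noise is that, for some $s\ge0$, $b>0$ and $0<\delta\le1$,

$$|\Phi^\varepsilon(u)|\ge b(1+u^2)^{-s/2}\ \text{ for all }u,\qquad E|\varepsilon_1|^\delta<\infty. \tag{2}$$

The moment condition holds whenever $\Phi^\varepsilon$ is differentiable at $0$, since then $P(|\varepsilon_1|>2/t)\le t^{-1}\int_{-t}^t(1-\Phi^\varepsilon)=O(t)$. Some statements also use the reverse bound

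$$|\Phi^\varepsilon(u)|\le B(1+u^2)^{-s/2}. \tag{3}$$

**Definition 1.** The minimax risks $R_n(x)$, $R_n(\mathbb L_2)$ and $R_n(\mathbb L_\infty)$ are the values of
$$\inf_{f_n}\sup_{f\in\mathcal A}E_f\|f_n-f\|^2$$
when $\|h\|$ is $|h(x)|$, $\|h\|_2$ and $\|h\|_\infty$, respectively. The infimum is over all estimators, and norms are taken on $\mathbb R$.

Throughout, we put
$$T=\Big(\frac{\log n}{2\alpha}\Big)^{1/r},\qquad \varphi_n^2=\frac{T^{2s+1}}n .$$

Pensky & Vidakovic (1999) obtained the $\mathbb L_2$ rate $\varphi_n^2$ on similar classes. Butucea (2004), whose preprint version we follow, showed that a kernel estimator has pointwise and $\mathbb L_2$ risks $O(\varphi_n^2)$. She stated lower bounds of the same order for $r\le2$ and square integrable noise densities satisfying (2) and (3) with $\Phi^\varepsilon\in C^1$, and left sharp lower bounds open. Adaptive rates were found by Comte, Rozenholc & Taupin (2006) and by Butucea & Comte (2009). Lounici & Nickl (2011) obtained the sup-norm rate, $\varphi_n^2\log\log n$ on our squared scale. Their lower bound requires $r\le1$, (3) and $(\Phi^\varepsilon)'(u)=O(|u|^{-s})$. These results do not identify the minimax constants.

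Without noise, exact constants for analytic densities are due to Golubev & Levit (1996) at a point and to Schipper (1996) in $\mathbb L_2$; see Stepanova (2011) for $\mathbb L_p$ upper bounds. For Gaussian white noise we refer to Golubev, Levit & Tsybakov (1996), and for second-order terms over Gaussian ellipsoids to Belitser & Levit (1995). Among inverse problems, constants were found by Cavalier (2000) in tomography and by Butucea & Tsybakov (2007) for supersmooth noise with dominating bias.

Under (2) alone, and for all $\alpha,r,L>0$, we prove that for some $c>0$
$$R_n(\mathbb L_2)=\Pi_n+O(n^{-1-c}),$$
$$R_n(x)=\varphi_n^2\{V_n+o(1)\},\qquad R_n(\mathbb L_\infty)=2\varphi_n^2\log T\,\{V_n+o(1)\}.$$
Here $\Pi_n$ is an explicit integral of Pinsker type which involves the noise only through $|\Phi^\varepsilon|$. It gives the $\mathbb L_2$ risk to all orders in $1/\log n$. The bounded sequence $V_n$ is the maximal normalized second moment of the deconvolution kernel, and we find its limit for a family of noises which includes the Laplace and gamma laws.

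Unlike $\Pi_n$, the quantity $V_n$ depends on the phase of $\Phi^\varepsilon$, and it may tend to zero. There are noises with $\Phi^\varepsilon(u)=\kappa u^{-s}e^{iu^\beta}$ for $u\ge2$, where $1<\beta<2s$, for which
$$R_n(x)\sim\frac{T^{2s+2-\beta}}{\pi\kappa^2\beta(\beta-1)\,n}.$$
In particular, the pointwise lower bound in Butucea's preprint needs an additional hypothesis.

Several ingredients of the proofs are borrowed. The $\mathbb L_2$ filter and the Gaussian prior are those of Pinsker (1980), and least favourable densities spread over a long interval go back to Golubev (1992). Multiplicative perturbations of the observed density were used by Golubev & Levit (1996) and Butucea (2004). To handle an arbitrary phase, we combine them with doubly orthogonal functions in the manner of Slepian & Pollak (1961), a Hájek–Le Cam argument in growing dimension, and Newman's (1975) proof of Wiener's lemma.

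Section 2 gives the estimators and their risks, Section 3 the lower bounds, and Section 4 the results on the phase.

The constants $C,c>0$ do not depend on $n$, $f$, $x$ or the auxiliary parameter $\eta\in(0,1/5)$, and $n$ is taken large enough. The *spectrum* of $h$ is the support of $\Phi^h$. We fix a smooth even function $\chi$ with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$.

## 2. OPTIMAL ESTIMATION PROCEDURES

For the pointwise and sup-norm risks we use the kernel estimator studied by Butucea (2004), written as

$$\hat f_n(x)=\frac1n\sum_{i=1}^nK_n(x-Y_i),\qquad \Phi^{K_n}=1_{[-T,T]}/\Phi^\varepsilon. \tag{4}$$

Define
$$k=T^{-s-1/2}K_n,\qquad \sigma_f^2=k^2*f^Y,\qquad V_n=\sup_{f\in\mathcal A}\|\sigma_f^2\|_\infty .$$
Since $\mathcal A$ is translation invariant, $V_n=\sup_{f\in\mathcal A}\sigma_f^2(x)$ for every $x$.

For the $\mathbb L_2$ risk, let $\tau>0$ be the unique solution of

$$\frac1{2\pi n}\int\frac{a(u)\{a(\tau)-a(u)\}_+}{|\Phi^\varepsilon(u)|^2}\,du=L, \tag{5}$$

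and put
$$\lambda(u)=\Big(1-\frac{a(u)}{a(\tau)}\Big)_+,\qquad \Pi_n=\frac1{2\pi n}\int\frac{\lambda(u)}{|\Phi^\varepsilon(u)|^2}\,du .$$
Let $\tilde f_n$ be the estimator (4) with $\lambda$ in place of $1_{[-T,T]}$.

**Theorem 1.** *Assume (2). Uniformly in $f\in\mathcal A$ and $x\in\mathbb R$,*
$$\begin{aligned}
E_f|\hat f_n(x)-f(x)|^2&\le\varphi_n^2\{\sigma_f^2(x)+o(1)\},\\
E_f\|\hat f_n-f\|_\infty^2&\le2\varphi_n^2\log T\,\{\|\sigma_f^2\|_\infty+o(1)\},\\
E_f\|\tilde f_n-f\|_2^2&\le\Pi_n .
\end{aligned}$$

PROOF. Since $a(T)^2=n$, the Cauchy–Schwarz inequality gives

$$\|E_f\hat f_n-f\|_\infty^2\le\frac L{2\pi}\int_{|u|>T}a(u)^{-2}du\le\frac{CT^{1-r}}n=o(\varphi_n^2). \tag{6}$$

The variance of $\hat f_n(x)$ is at most $\varphi_n^2\sigma_f^2(x)$, so the first bound follows.

For the second, put $\xi=(\hat f_n-E_f\hat f_n)/\varphi_n$ and $\mu=\sqrt{2\log T}/(\|\sigma_f\|_\infty+\eta)$. By Lemma 1 below, $\xi(x)$ is a sum of independent centred variables bounded by $C\sqrt{T/n}$. Hence
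$$E_fe^{\pm\mu\xi(x)}\le\exp\{(1+\eta)\mu^2\sigma_f^2(x)/2\}.$$
The function $\xi\in\mathbb L_2$ has spectrum in $[-T,T]$, so $\|\xi'\|_\infty\le T\|\xi\|_\infty$ by Bernstein's inequality. Thus $|\xi|\ge(1-\eta)\|\xi\|_\infty$ on an interval of length $2\eta/T$. Using $e^y-1\le ye^y$, we get
$$\frac{2\eta}T E_f\big[\cosh\{(1-\eta)\mu\|\xi\|_\infty\}-1\big]\le\int E_f[\cosh\mu\xi(x)-1]\,dx\le\mu^2\|k\|_2^2\,T^{1+\eta}.$$
Therefore $E_f\exp\{(1-\eta)\mu\|\xi\|_\infty\}\le T^{2+2\eta}$. By Markov's inequality, $(1-\eta)\mu\|\xi\|_\infty$ exceeds $(2+2\eta)\log T+y$ with probability at most $e^{-y}$. It follows that
$$(E_f\|\xi\|_\infty^2)^{1/2}\le\frac{(2+2\eta)\log T+\sqrt2}{(1-\eta)\mu}.$$
Add the bias (6), then let $n\to\infty$ and $\eta\to0$.

Finally, Plancherel's formula and $0\le1-\lambda\le a/a(\tau)$ give
$$E_f\|\tilde f_n-f\|_2^2\le\frac L{a(\tau)^2}+\frac1{2\pi n}\int\frac{\lambda^2}{|\Phi^\varepsilon|^2}.$$
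By (5), the first term equals $(2\pi n)^{-1}\int\lambda(1-\lambda)|\Phi^\varepsilon|^{-2}$. The sum is $\Pi_n$. □

We next evaluate these bounds.

**Proposition 1.** *Assume (2) and (3).*

*1. We have $n\Pi_n\sim\pi^{-1}\int_0^T|\Phi^\varepsilon|^{-2}\asymp T^{2s+1}$. If $|\Phi^\varepsilon(u)|=\kappa u^{-s}\{1+o(1/\log u)\}$ as $u\to+\infty$, then*

$$n\Pi_n=\frac1\pi\int_0^T\frac{du}{|\Phi^\varepsilon(u)|^2}-D_n\Big\{\log\frac{D_n}L+2+o(1)\Big\},\qquad D_n=\frac{T^{2s+1-r}}{2\pi\kappa^2\alpha r}. \tag{7}$$

*2. Suppose that, as $u\to+\infty$,*

$$\frac{u^{-s}}{\Phi^\varepsilon(u)}=e^{i\omega(u)}\sum_jc_je^{-iuy_j}+o(1), \tag{8}$$

*where the $y_j$ are distinct real numbers, $\sum|c_j|<\infty$, and $\omega$ is real with $\omega'(u)\to0$. Then, uniformly in $f\in\mathcal A$ and $x$,*

$$\sigma_f^2(x)\longrightarrow\frac1{\pi(2s+1)}\sum_j|c_j|^2f^Y(x-y_j). \tag{9}$$

*3. We have $\liminf V_n>0$ if and only if $\liminf_n\sup_y\int_y^{y+1}k^2>0$. This holds, in particular, if $(\Phi^\varepsilon)'(u)$ exists and is $O(|u|^{-s})$ for large $|u|$.*

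PROOF. 1. By Lemma 1, $\tau\sim T$. Hence $\lambda\to1$ uniformly on $|u|\le(1-\eta)T$, which gives the first assertion. For the second, the substitution $y=\alpha(\tau^r-u^r)$ shows that
$$I_j:=\frac1\pi\int_0^\tau\Big(\frac{a(u)}{a(\tau)}\Big)^j\frac{du}{|\Phi^\varepsilon(u)|^2}\sim\frac{2D_n}j,\qquad j=1,2.$$
Equation (5) reads $a(\tau)^2(I_1-I_2)=nL$. Thus $2\alpha(\tau^r-T^r)=\log(L/D_n)+o(1)$, which is $O(\log T)$. Consequently
$$\frac1\pi\int_T^\tau|\Phi^\varepsilon|^{-2}=D_n\{\log(L/D_n)+o(1)\}.$$
Since $n\Pi_n=\pi^{-1}\int_0^\tau|\Phi^\varepsilon|^{-2}-I_1$, we obtain (7).

2. Insert (8) in $\Phi^{k^2}(v)=(2\pi)^{-1}\int\Phi^k(u+v)\overline{\Phi^k(u)}\,du$, with $v$ fixed. We have $\omega(u+v)-\omega(u)\to0$. The cross terms vanish in the limit, because $\int_0^1t^{2s}e^{-iTt(y_j-y_l)}dt\to0$ for $j\ne l$. The two half-lines give the same limit, and so
$$\Phi^{k^2}(v)\to\Psi(v):=\frac1{\pi(2s+1)}\sum_j|c_j|^2e^{-ivy_j}$$
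boundedly. By Fourier inversion, the two sides of (9) differ by at most $C(\int|\Phi^{k^2}-\Psi|^2a^{-2})^{1/2}$, which tends to $0$.

3. Let $Q_n=\sup_y\int_y^{y+1}k^2$. For the density $w$ of Lemma 1, $w*G$ is positive and continuous, so $V_n\ge cQ_n$. Conversely, $f^Y$ is a Lipschitz density, so the set $\{f^Y>\eta\}$ meets at most $C\eta^{-2}$ of the intervals $[j,j+1]$. Hence $V_n\le C\eta+C\eta^{-2}Q_n$. This proves the equivalence.

Under the derivative condition, $|(\Phi^k)'(u)|\le CT^{-1/2}$ for $C<|u|<T$. So, for $|v|\le1$,
$$\int k^2(y)(1-\cos vy)\,dy=\frac1{4\pi}\|\Phi^k(\cdot+v)-\Phi^k\|_2^2\le Cv^2+\frac CT.$$
Averaging over $|v|\le v_0$ gives $\int_{|y|>2/v_0}k^2\le Cv_0^2+C/T$. Since $\|k\|_2^2\ge c$ by (3), a small fixed $v_0$ yields $Q_n\ge c$. □

REMARK 1. If $u^s\Phi^\varepsilon(u)$ has a limit of modulus $\kappa>0$, as for Laplace and gamma noise, the limit in (9) is $f^Y(x)/\{\pi\kappa^2(2s+1)\}$. In general it involves $f^Y$ at other points. For the Laplace mixture with $\Phi^\varepsilon(u)=(2+e^{-iu})/\{3(1+u^2)\}$, it equals $\frac9{20\pi}\sum_{j\ge0}4^{-j}f^Y(x-j)$.

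**Lemma 1.** *Assume (2).*

1. *There is $M$ such that $f$ and $f^Y$ are bounded by $M$ and $M$-Lipschitz for all $f\in\mathcal A$.*
2. *We have $|\Phi^k|^2\le C/T$, $\|k\|_2\le C$ and $\|k\|_\infty\le C\sqrt T$. For $f\in\mathcal A$, the function $\sigma_f^2$ is bounded by $C$ and $C$-Lipschitz.*
3. *We have $a(\tau)^2=n^{1+o(1)}$ and $\tau\sim T$.*
4. *There is a density $w$ with spectrum in $[-1,1]$ such that $w(x)\asymp(1+x^2)^{-1}$ and $\mathcal N(w)\le\sqrt L/2$.*

PROOF. By Cauchy–Schwarz, $\int(1+|u|)|\Phi^f|$ is bounded on $\mathcal A$, which gives part 1. Part 2 follows from (2) and part 1.

For part 3, note that $\tau\to\infty$. The integral in (5) is at most $C\tau^{2s+1}a(\tau)^2$. It is at least $c\tau^{1-r}a(\tau)^2$, as one sees by restricting it to $1/4\le a(u)/a(\tau)\le1/2$.

For part 4, convolve the Cauchy density with $(1-\cos x)/(\pi x^2)$ and dilate the result by a large factor. □

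## 3. LOWER BOUNDS

The pointwise and sup-norm bounds of Theorem 1 cannot be improved, even on a small neighbourhood of a given density.

**Theorem 2.** *Assume (2), fix $\rho>0$, and let $\mathcal U(f_0)=\{f\in\mathcal A:\|f-f_0\|_\infty\le\rho\}$. Uniformly in $f_0\in\mathcal A$ and $x\in\mathbb R$,*
$$\begin{aligned}
\inf_{f_n}\sup_{f\in\mathcal U(f_0)}E_f|f_n(x)-f(x)|^2&\ge\varphi_n^2\{\sigma_{f_0}^2(x)-o(1)\},\\
\inf_{f_n}\sup_{f\in\mathcal U(f_0)}E_f\|f_n-f\|_\infty^2&\ge2\varphi_n^2\log T\,\{\|\sigma_{f_0}^2\|_\infty-o(1)\}.
\end{aligned}$$

PROOF. Lemma 2 below bounds the risk from below in terms of a Gaussian process built from an orthonormal system of band-limited functions. We choose a system for which this process has almost the variance $\sigma_{f_0}^2$.

Let $f_1$ be the convolution of $f_0$ with $\eta Tw(\eta T\,\cdot)$, and put $q=f_1*G$. Then $f_1\in\mathcal A$ has spectrum in $[-\eta T,\eta T]$. By Lemma 1, $\|f_1-f_0\|_\infty$ and $\|\sigma^2_{f_1}-\sigma^2_{f_0}\|_\infty$ tend to $0$ uniformly in $f_0$.

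Let $\mathcal H$ be the space of real functions in $\mathbb L_2$ with spectrum in
$$S=\{u:\ \eta T\le|u|\le(1-2\eta)T\}.$$
Every orthonormal basis $(\phi_j)$ of $\mathcal H$ satisfies $\sum_j\phi_j^2\equiv|S|/(2\pi)\le T$. So the quadratic form $\int\phi^2q$ has finite trace on $\mathcal H$, and we can choose the basis so that $\int\phi_i\phi_jq=\ell_j1_{\{i=j\}}$. Label as $1,\dots,d$ the finitely many indices with $\ell_j\ge1/T$, and put $\psi_j=\phi_j/\sqrt{\ell_j}$ for these. The $\psi_j$ are orthonormal in $\mathbb L_2(q)$, and $\sum_j\psi_j^2\le T^2$.

With independent standard normal variables $\zeta_j$, define
$$h_j=k*(\psi_jq),\qquad z=\sum_{j\le d}\zeta_jh_j,\qquad v=\sum_{j\le d}h_j^2 .$$
In $\mathbb L_2(q)$, the function $k(x-\cdot)$ has squared norm $\sigma_{f_1}^2(x)$, and its projection on the span of the $\psi_j$ has squared norm $v(x)$. This projection is at least as close to $k(x-\cdot)$ as the projection taken in unweighted $\mathbb L_2$. Hence
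$$0\le\sigma_{f_1}^2(x)-v(x)\le\frac{2M}{2\pi}\int_{S^c}|\Phi^k|^2+\frac2T\|k\|_2^2,$$
and therefore

$$\|v-\sigma_{f_0}^2\|_\infty\le C\eta. \tag{10}$$

The process in Lemma 2 is $Z=T^{s+1/2}z$. Apply that lemma at the point $x$ with $t=t'T^{2s+1}$. The local pointwise risk, divided by $\varphi_n^2$, is at least $E\min\{v(x)\zeta_1^2,t'\}-o(1)$. Since $v\le C$, the first assertion follows from (10) on letting $n\to\infty$, $t'\to\infty$ and $\eta\to0$, in this order.

For the sup-norm, put $\bar\sigma^2=\|\sigma_{f_0}^2\|_\infty$. By (10) and Lemma 1, $v\ge\bar\sigma^2-C\eta$ on an interval of length $\eta$. For fixed $x$, the function $y\mapsto Ez(x)z(y)$ equals $k*\{q\sum_jh_j(x)\psi_j\}$. Its squared $\mathbb L_2$ norm is at most $\|\Phi^k\|_\infty^2Mv(x)\le C/T$, so it exceeds $\eta$ on a set of measure at most $C/(\eta^2T)$.

We can therefore pick successively $m=\lfloor c\eta^3T\rfloor$ points $x_i$ in the interval such that $Ez(x_i)z(x_j)\le\eta$ for $i\neq j$. Then $E\{z(x_i)-z(x_j)\}^2\ge2(\bar\sigma^2-C\eta)$. By the Sudakov–Fernique inequality, $E\max_iz(x_i)$ is at least the expected maximum of $m$ independent centred normal variables of variance $(\bar\sigma^2-C\eta)_+$. Thus
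$$E\|z\|_\infty\ge\{1-o(1)\}\sqrt{2(\bar\sigma^2-C\eta)_+\log T}.$$
The Gaussian Poincaré inequality gives $\operatorname{Var}\|z\|_\infty\le\|v\|_\infty\le C$. Apply Lemma 2 with $t=CT^{2s+1}\log T$ and $C$ large, use Chebyshev's inequality, and let $\eta\to0$. □

For the $\mathbb L_2$ risk, spreading the density over an interval of polynomial length gives a much smaller remainder.

**Theorem 3.** *Assume (2). There is $c>0$ such that $R_n(\mathbb L_2)\ge\Pi_n-O(n^{-1-c})$.*

PROOF. We write $o_*$ for any quantity which is $O(n^{-c})$ for some $c>0$, uniformly in the indices and parameters involved.

*The family.* Let $N=n^{1/8}$, and let $f_0$ be the convolution of $N^{-1}1_{[0,N]}$ with $N^{-1/2}w(\cdot/\sqrt N)$. Then
$$0<f_0\le\frac1N,\qquad \int_{[0,N]^c}f_0=o_*,\qquad |\Phi^{f_0}(u)|\le\min\Big(1,\frac2{N|u|}\Big)1_{\{|u|\le N^{-1/2}\}}.$$
Moreover, $\Phi^{f_0}$ vanishes at $u_j=2\pi j/N$ for all integers $j\ne0$. Hence the functions $e_j(x)=\cos u_jx+\sin u_jx$, $j\ne0$, are centred and orthonormal in $\mathbb L_2(f_0)$ and in $\mathbb L_2(f_0^Y)$. All sums below run over $0<|u_j|<\tau$. Put
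$$f_\theta=f_0\Big(1+\sum_j\theta_je_j\Big),\qquad a_j=a(u_j),\qquad t_j^2=\frac{a(\tau)/a_j-1}{n|\Phi^\varepsilon(u_j)|^2}.$$
By Lemma 1, $t_j\le n^{-1/4+o(1)}$ and $a_jt_j\le n^{o(1)}$.

The moment condition makes $\Phi^\varepsilon$ Hölder continuous of order $\delta$. So the functions $n^{-1}a\{a(\tau)-a\}_+|\Phi^\varepsilon|^{-2}$ and $\lambda|\Phi^\varepsilon|^{-2}$ have Hölder norms of order $\min(\delta,r)$ at most $n^{o(1)}$. Comparing their integrals with Riemann sums, we get

$$\frac1N\sum_ja_j^2t_j^2=L+o_*,\qquad \frac1N\sum_j\frac{\lambda(u_j)}{|\Phi^\varepsilon(u_j)|^2}=n\Pi_n+o_* . \tag{11}$$

*The prior.* Let $\theta_j=(1-n^{-c_0})t_j\xi_j$, where $c_0>0$ is chosen below and the $\xi_j$ are independent with density proportional to $e^{-y^2/2}\chi^2(y/\log n)$. This density has variance and Fisher information $1+O(1/n)$. We always have $\sum_j|\theta_j|\le n^{-1/8+o(1)}$. Thus $f_\theta$ is a density and $f_\theta=f_0(1+o_*)$.

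We check that $f_\theta\in\mathcal A$ with high probability. Write $\sum\theta_je_j(x)=\sum z_je^{iu_jx}$ and
$$Q=\frac1N\sum_ja_j^2\theta_j^2=\frac1N\sum_ja_j^2|z_j|^2 .$$
Then $a(u)\Phi^{f_\theta-f_0}(u)=\sum_jz_ja(u)\Phi^{f_0}(u-u_j)$, and $a(u)=a_j(1+o_*)$ on the support of the $j$th term.

If we replace $a(u)$ by $a_j$ in each term, we obtain the Fourier transform of $f_0\sum a_j\theta_je_j$. This function has squared $\mathbb L_2$ norm at most $Q$, because $f_0\le1/N$. By Cauchy–Schwarz, the replacement error has squared norm at most
$$o_*\cdot\sup_u\sum_j|\Phi^{f_0}(u-u_j)|\cdot\|\Phi^{f_0}\|_1\cdot NQ\le o_*(\log N)^2Q .$$
Since $\mathcal N(f_0)\le CN^{-1/2}$, we obtain $\mathcal N(f_\theta)\le(1+o_*)\sqrt Q+o_*$. By (11), $EQ=(1-n^{-c_0})^2(L+o_*)$. The bounds on these $o_*$ terms do not depend on $c_0$.

The variable $Q$ is a sum of at most $N\tau$ independent terms bounded by $n^{o(1)}/N$. Hoeffding's inequality gives $P(Q>EQ+N^{-1/4})\le n^{-3}$. Hence $P(f_\theta\notin\mathcal A)\le n^{-3}$ if $c_0$ is small enough.

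*The information.* Let $D(y)=E|f_0(y-\varepsilon_1)-f_0^Y(y)|$. Then
$$D\le2f_0^Y,\qquad \int D\le2E\min(1,|\varepsilon_1-\varepsilon_2|/N)=o_*,$$
so that $\int D^2/f_0^Y=o_*$. Furthermore,
$$\Big|\frac{\partial f_\theta^Y}{\partial\theta_j}-f_0^Y\cdot(e_j*G)\Big|\le\sqrt2\,D.$$
The function $e_j*G$ is a sinusoid of frequency $u_j$ whose norm in $\mathbb L_2(f_0^Y)$ is $|\Phi^\varepsilon(u_j)|$. Therefore the Fisher information about $\theta_j$ in one observation is at most
$$(1+o_*)\{|\Phi^\varepsilon(u_j)|+o_*\}^2=(1+o_*)|\Phi^\varepsilon(u_j)|^2 .$$

*The Bayes risk.* Put $\mu_j=\int_0^Nf_\theta e_j$. Then $|\mu_j|\le\sqrt2$, and $\mu_j$ is affine in $\theta_j$ with slope $\int_0^Nf_0e_j^2=1-o_*$. Given an estimator $f_n$, let $\hat\mu_j$ be $\int_0^Nf_ne_j$ truncated to $[-\sqrt2,\sqrt2]$. Bessel's inequality gives
$$\|f_n-f_\theta\|_2^2\ge\frac1N\sum_j(\hat\mu_j-\mu_j)^2.$$
The right side is at most $8\tau$. So, with $E$ denoting expectation over both $\theta$ and the data,
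$$\sup_{f\in\mathcal A}E_f\|f_n-f\|_2^2\ge\frac1N\sum_jE(\hat\mu_j-\mu_j)^2-8\tau n^{-3}.$$

We use the van Trees inequality (Gill & Levit 1995). For an affine function of a real parameter with slope $\mu'$, it bounds the Bayes risk from below by $\mu'^2/(nI+I_0)$. Here $I$ bounds the information in one observation, and $I_0$ is the information of the smooth compactly supported prior. Applied to $\theta_j$, conditionally on the other coordinates, it gives
$$E(\hat\mu_j-\mu_j)^2\ge\frac{1-o_*}{n|\Phi^\varepsilon(u_j)|^2+t_j^{-2}}=(1-o_*)\frac{\lambda(u_j)}{n|\Phi^\varepsilon(u_j)|^2}.$$
Sum over $j$, and use (11) and $n\Pi_n\le n^{o(1)}$. □

Theorems 1–3 together give our main result.

**Corollary 1.** *Assume (2). For all $\alpha,r,L>0$ there is $c>0$ such that*
$$R_n(\mathbb L_2)=\Pi_n+O(n^{-1-c}),\qquad \frac{R_n(x)}{\varphi_n^2}=V_n+o(1),\qquad \frac{R_n(\mathbb L_\infty)}{2\varphi_n^2\log T}=V_n+o(1).$$

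REMARK 2. Let $\Phi^\varepsilon(u)=(1+u^2)^{-s/2}$ and $M^Y=\sup_{f\in\mathcal A}\|f^Y\|_\infty$. By Proposition 1,
$$R_n(\mathbb L_2)\sim\frac{\varphi_n^2}{\pi(2s+1)},\qquad R_n(x)\sim\frac{M^Y\varphi_n^2}{\pi(2s+1)},\qquad R_n(\mathbb L_\infty)\sim\frac{2M^Y\varphi_n^2\log\log n}{\pi r(2s+1)}.$$
So the upper bounds in Corollary 1 of Butucea (2004) are sharp, with this value of $M^Y$. The next terms of the $\mathbb L_2$ risk are given by (7).

It remains to prove the lemma used for Theorem 2.

**Lemma 2.** *Assume (2) and fix $\eta$. Let $f_1\in\mathcal A$ have spectrum in $[-\eta T,\eta T]$, and put $q=f_1*G$. Let $\psi_1,\dots,\psi_d\in\mathcal H$ be orthonormal in $\mathbb L_2(q)$ and satisfy $\sum_j\psi_j^2\le T^2$. Put $H_j=K_n*(\psi_jq)$ and $Z=\sum_j\zeta_jH_j$, with independent standard normal $\zeta_j$. Let $\|h\|$ denote $|h(x)|$ or $\|h\|_\infty$. Then, for all $t>0$,*
$$\inf_{f_n}\ \sup_{f\in\mathcal A,\ \|f-f_1\|_\infty\le3M/T}\ nE_f\|f_n-f\|^2\ge E\min(\|Z\|^2,t)-o(1)\,t,$$
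*where $o(1)$ does not depend on $f_1$, the $\psi_j$, $x$ or $t$.*

PROOF. The case $d=0$ is trivial. Integrating $\sum\psi_j^2\le T^2$ against $q$ gives $d\le T^2$.

*The hypotheses.* The function $\psi_jq$ has spectrum in $[-(1-\eta)T,(1-\eta)T]$ and $\mathbb L_1$ norm at most $1$. Its integral is zero by Parseval's formula. With $W$ as in Lemma 3 below, $H_j=W*(\psi_jq)$. Hence
$$\|H_j\|_1\le T^C,\qquad \int H_j=0,\qquad H_j*G=\psi_jq .$$
Convolution with the inverse Fourier transform of $\chi(\cdot/T)$ leaves $H_j$ unchanged, and this kernel is bounded in modulus by $CTw$. Thus $\sum_j|H_j|\le T^Cp$, where $p$ is the density proportional to $w*\sum_j|H_j|$. Note that $\mathcal N(p)\le\mathcal N(w)\le\sqrt L/2$.

For $\theta$ in the ball $\Theta=\{\theta\in\mathbb R^d:|\theta|\le T^5\}$, put $H_\theta=\sum\theta_jH_j$ and
$$f_\theta=(1-T^{-1})(f_1+n^{-1/2}H_\theta)+T^{-1}p .$$
Every power of $T$ is $n^{o(1)}$, so $n^{-1/2}|H_\theta|\le p/T$. Consequently $f_\theta$ is a density and $\|f_\theta-f_1\|_\infty\le3M/T$. Since $a((1-\eta)T)=n^{(1-\eta)^r/2}$, we also have
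$$\mathcal N(f_\theta)\le\Big(1-\frac1{2T}\Big)\sqrt L+T^Cn^{\{(1-\eta)^r-1\}/2}\le\sqrt L .$$
Thus $f_\theta\in\mathcal A$.

Write $\psi=(\psi_1,\dots,\psi_d)^\top$ and $q_\theta=q(1+n^{-1/2}\theta^\top\psi)$, which is a density. Then $f_\theta^Y=(1-T^{-1})q_\theta+T^{-1}p*G$. A sample from $q_\theta$ can therefore be turned into a sample from $f_\theta^Y$ without knowing $\theta$. It suffices to bound from below the risk of a randomized estimator $\hat H$ of $H_\theta$ based on a sample from $q_\theta$; the factor $(1-T^{-1})^2$ is absorbed in $o(1)t$.

*The posterior law.* Draw the true parameter $\vartheta$ uniformly from $\Theta$, let $Y_1,\dots,Y_n$ have density $q_\vartheta$, and put
$$\Delta=n^{-1/2}\sum_i\psi(Y_i),\qquad J=n^{-1}\sum_i\psi(Y_i)\psi(Y_i)^\top .$$
Given $\vartheta$, the vector $\Delta$ has mean $\vartheta$, and $E|\Delta-\vartheta|^2\le T^2$. Also $E\|J-I_d\|_F\le2T^8n^{-1/2}$ in the Frobenius norm. Taylor's formula gives, uniformly in $\theta\in\Theta$,
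$$\sum_i\log\{1+n^{-1/2}\theta^\top\psi(Y_i)\}=\theta^\top\Delta-|\theta|^2/2+O_P(T^{18}n^{-1/2}).$$

Next, $P(|\vartheta|>T^5-2T^2)\le2dT^{-3}\le2/T$ and $P(|\Delta-\vartheta|>T^2)\le T^{-2}$. Outside these two events, the law $N(\Delta,I_d)$ gives mass at least $1-dT^{-4}$ to $\Theta$. So the total variation distance between the posterior law and $N(\Delta,I_d)$ has expectation $o(1)$, uniformly as required.

By Anderson's (1955) inequality, a centred Gaussian law gives no more mass to a translate of a symmetric convex set than to the set itself. Conditioning on the data and on the randomization, we obtain
$$P(\|\hat H-H_\vartheta\|^2>y)\ge P(\|Z\|^2>y)-o(1)$$
uniformly in $y$. Integrate over $0<y<t$. □

**Lemma 3.** *Under (2), there is $W\in\mathbb L_1$ with $\Phi^W=1/\Phi^\varepsilon$ on $[-T,T]$ and $\|W\|_1\le T^C$.*

PROOF. We follow Newman (1975). Let $\mu=b(1+4T^2)^{-s/2}$. By the moment condition, there is $1\le R\le T^C$ with $P(|\varepsilon_1|>R)\le\mu/4$. Split $G=G_1+G_2$, where $G_1$ is the restriction of $G$ to $[-R,R]$. The Fourier transform $\Phi_1$ of $G_1$ satisfies $|\Phi_1|\ge3\mu/4$ and $|\Phi_1'|\le R$ on $[-2T,2T]$.

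Define $W_j$ by $\Phi^{W_j}=\chi(\cdot/T)\Phi_1^{-j-1}$. By Cauchy–Schwarz and Plancherel,
$$\|W_j\|_1\le C\big(\|\Phi^{W_j}\|_2+\|(\Phi^{W_j})'\|_2\big)\le C\sqrt T\,R\,(j+1)(3\mu/4)^{-j-2}.$$
Hence $W=\sum_{j\ge0}(-1)^jW_j*G_2^{*j}$ converges in $\mathbb L_1$, with norm at most $C\sqrt TR\mu^{-2}\sum_j(j+1)3^{-j}$. Its Fourier transform is $\chi(\cdot/T)/\Phi^\varepsilon$. □

## 4. INFLUENCE OF THE PHASE

When $V_n\to0$, Corollary 1 only says that $R_n(x)=o(\varphi_n^2)$. We now determine how much smaller the risk can be when the noise has a density $g$ such that

$$g(y)\le C(1+|y|)^{-1-\nu}\quad\text{for some }\nu>0. \tag{12}$$

**Theorem 4.** *Let $s>1/2$, and let $\mathcal B$ be a finite subset of the interval $((2-2s)_+,2s)$ with $1\notin\mathcal B$. There are $\kappa>0$ and noise densities $g_\beta$, $\beta\in\mathcal B$, which satisfy (2), (3) and (12), have the same modulus $|\Phi^\varepsilon|$ on all of $\mathbb R$, and are such that*
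$$\Phi^\varepsilon(u)=\kappa u^{-s}e^{iu^\beta}\qquad(u\ge2).$$
*If $\max\mathcal B<2(s+1)/3$, they can be chosen with $\Phi^\varepsilon\in C^1$. Under the noise $g_\beta$, with $M^Y=\sup_{f\in\mathcal A}\|f*g_\beta\|_\infty$,*
$$R_n(x)\sim\begin{cases}\dfrac{M^Y}{\pi\kappa^2(2s+1)}\,\dfrac{T^{2s+1}}n&\text{if }\beta<1,\\[3mm] \dfrac1{\pi\kappa^2\beta(\beta-1)}\,\dfrac{T^{2s+2-\beta}}n&\text{if }\beta>1.\end{cases}$$

PROOF. We use the method of stationary phase (Hörmander 1983, Section 7.7) in the following form. For real $A\in C_c^\infty(0,\infty)$, let $I_A(\Lambda,z)=\int A(t)e^{i\Lambda(zt-t^\beta)}dt$. As $\Lambda\to\infty$, uniformly in $z\in\mathbb R$,

$$\Lambda|I_A(\Lambda,z)|^2=\frac{2\pi}{\beta|\beta-1|}A(t)^2t^{2-\beta}+o(1),\qquad\text{where }\beta t^{\beta-1}=z. \tag{13}$$

The main term is read as $0$ for $z\le0$. Moreover, $|I_A(\Lambda,z)|\le C_A(\Lambda|z|)^{-3}$ for $|z|\ge C_A$.

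*Construction of the noise.* Let $F$ be smooth, even and positive, with $F(0)=1$ and $F(u)=u^{-s}$ for $u\ge2$. Define the real function $h\in\mathbb L_2$ by
$$\Phi^h(u)=F(u)\exp\{i(1-\chi(u))\operatorname{sign}(u)|u|^\beta\}.$$
Decompose $\Phi^h$ with the partition of unity formed by $\chi(u/2)$ and $\chi(u/U)-\chi(2u/U)$, $U=4,8,16,\dots$. The first piece of $h$ is a Schwartz function. Taking $\Lambda=U^\beta$ above, we see that the other pieces satisfy
$$|h_U(y)|\le CU^{1-s-\beta/2}\ \text{ for all }y,\qquad |h_U(y)|\le CU^{1-s}(U|y|)^{-3}\ \text{ for }|y|\ge CU^{\beta-1}.$$
Hence, for $0<\nu\le2$,
$$\sup_y(1+|y|)^{1+\nu}|h_U(y)|\le CU^{1-s-\beta/2+(1+\nu)(\beta-1)_+}+CU^{-2-s}.$$
The first exponent is negative for all $\beta\in\mathcal B$ if $\nu$ is small. If $\max\mathcal B<2(s+1)/3$, it is negative for some $\nu>1$. For such a choice of $\nu$, summation gives $|h(y)|\le C(1+|y|)^{-1-\nu}$.

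The density proportional to $(1+y^2)^{-(1+\nu)/2}$ is a scale mixture of normal densities, so its Fourier transform is positive. Convolve it with a Schwartz density whose Fourier transform is nonnegative and supported in $[-1,1]$. The result $g_0$ satisfies $g_0(y)\asymp(1+|y|)^{-1-\nu}$ and $\Phi^{g_0}\ge0$, and has spectrum in $[-1,1]$.

For small $\kappa$, the function $g_\beta=(1-\kappa)g_0+\kappa h$ is a density satisfying (12). Since $\Phi^h=F$ on $[-1,1]$, we have $|\Phi^\varepsilon|=(1-\kappa)\Phi^{g_0}+\kappa F$, whatever $\beta$. Thus (2) and (3) hold. If $\nu>1$, the noise has a finite mean and $\Phi^\varepsilon\in C^1$.

For $\beta<1$, condition (8) holds with a single term and $\omega(u)=-u^\beta$. Corollary 1 and (9) then give the risk. From now on let $\beta>1$, and put
$$\gamma=2s+2-\beta>2,\qquad \Gamma=\frac1{\pi\kappa^2\beta(\beta-1)}.$$

*Kernels.* For $A$ as above, let $J_A$ have Fourier transform $A(u/T)/\Phi^\varepsilon(u)$, supported on the positive half-line, and put $K_A=2\operatorname{Re}J_A$. By (13), uniformly in $y$,

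$$2|J_A(y)|^2=\Gamma T^\gamma\{A(t)^2t^\gamma+o(1)\},\qquad\text{where }y=\beta(tT)^{\beta-1}. \tag{14}$$

We have $K_A^2=2|J_A|^2+2\operatorname{Re}J_A^2$. The function $J_A^2$ has $\mathbb L_2$ norm at most $T^C$ and spectrum in $[c_AT,\infty)$ for some $c_A>0$. So $\|J_A^2*f^Y\|_\infty\le T^C\sqrt L/a(c_AT)$. Uniformly in $f\in\mathcal A$, this gives

$$E_fK_A^2(x-Y_1)=2E_f|J_A(x-Y_1)|^2+o(1). \tag{15}$$

Let $K_0$ have Fourier transform $\chi(u/(\eta T))/\Phi^\varepsilon(u)$. Decompose it dyadically at the scales $U=2^{-j}\eta T\ge4$. By (13), each piece is bounded by $CU^{\gamma/2}$, and the low-frequency remainder is bounded. Hence $\|K_0\|_\infty\le C(\eta T)^{\gamma/2}$.

Now choose $0\le A\le1$ with $A(t)=1-\chi(t/\eta)$ for $0<t\le1$ and $A(t)=0$ for $t\ge1+\eta$. Put $K=K_0+K_A$. Then $\Phi^K\Phi^\varepsilon$ equals $1$ on $[-T,T]$ and takes values in $[0,1]$.

*Upper bound.* The bias of $n^{-1}\sum_iK(x-Y_i)$ obeys (6), so its square is $o(T^\gamma/n)$. By (14) and (15),
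$$\{E_fK^2(x-Y_1)\}^{1/2}\le T^{\gamma/2}\big\{\sqrt{\Gamma(1+\eta)^\gamma}+C\eta^{\gamma/2}+o(1)\big\}.$$
Letting $\eta\to0$ gives $\limsup nT^{-\gamma}R_n(x)\le\Gamma$.

*Lower bound.* Put $t_0=1-3\eta$, so that $A(t_0)=1$. Choose a real $A_1\in C_c^\infty(\eta,1-2\eta)$ with $A_1(t_0)=1$. Let
$$f_1=w\big(\cdot-x+\beta(t_0T)^{\beta-1}\big),\qquad q=f_1*g_\beta .$$
Under $f_1$ we have $x-Y_1=\beta(t_0T)^{\beta-1}+O_P(1)$. By (14), (15) and bounded convergence,
$$T^{-\gamma}E_{f_1}K_{A_1}^2(x-Y_1)\to\Gamma t_0^\gamma,\qquad T^{-\gamma}E_{f_1}K_{A-A_1}^2(x-Y_1)\to0 .$$

Let $\psi_1$ be $K_{A_1}(x-\cdot)$, normalized in $\mathbb L_2(q)$. It belongs to $\mathcal H$ and is bounded uniformly in $n$, so Lemma 2 applies with $d=1$. Since $\Phi^K=\Phi^{K_n}$ on the spectrum of $\psi_1q$, and $K=K_{A_1}+K_{A-A_1}+K_0$,
$$H_1(x)=\int K(x-y)\psi_1(y)q(y)\,dy\ge T^{\gamma/2}\Big\{\sqrt{\Gamma t_0^\gamma}-C\eta^{\gamma/2}-o(1)\Big\}.$$
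Take $t=t'T^\gamma$ in Lemma 2, and let $n\to\infty$, $t'\to\infty$ and $\eta\to0$. This gives $\liminf nT^{-\gamma}R_n(x)\ge\Gamma$. □

REMARK 3. By Corollary 1, the noises $g_\beta$, $\beta\in\mathcal B$, have the same minimax $\mathbb L_2$ risk up to $O(n^{-1-c})$, although their pointwise rates can differ. For $1<\beta<2(s+1)/3$ they can be chosen to satisfy all the hypotheses in the preprint of Butucea (2004), and yet $R_n(x)=o(\varphi_n^2)$. The pointwise part of Theorem 2 there does not hold under those hypotheses alone. Under (2) and (3), part 3 of Proposition 1 gives a necessary and sufficient condition for $R_n(x)\asymp\varphi_n^2$.

The exponents found in Theorem 4 are the only possible ones under (12).

**Theorem 5.** *If the noise has a density satisfying (12), then $nR_n(x)/T^2\to\infty$. Consequently, for $s>1/2$, there exists a noise satisfying (2), (3) and (12) with*
$$R_n(x)\asymp\frac{(\log n)^{\gamma/r}}n$$
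*if and only if $2<\gamma\le2s+1$.*

PROOF. We may take $x=0$. Build $g_0$ as in the previous proof, with the exponent $\nu$ of (12), and let $f_0$ be a dilate of it with $\mathcal N(f_0)\le\sqrt L/2$. Then $f_0$ and $f_0*g$ are at least $c(1+|y|)^{-1-\nu}$.

Choose a real Schwartz function $h_1$ with spectrum in $[-1/2,1/2]$, $h_1(0)=1$ and $\int h_1=0$. Put $h(y)=Th_1(Ty)$. Then $|h|\le CTf_0$ and $n^{-1/2}\mathcal N(h)\to0$. So, for each fixed $t>0$, the function $f_1=f_0+tn^{-1/2}h$ belongs to $\mathcal A$ for large $n$.

By (12) and the inequality $1+|y|\le(1+|y-v|)(1+|v|)$, we have $|h*g|\le Cf_0*g$. Also $\|h*g\|_1\to0$, because $\int h_1=0$ and translation is continuous in $\mathbb L_1$. Therefore
$$n\int\frac{(f_1*g-f_0*g)^2}{f_0*g}\le Ct^2\|h*g\|_1\to0 .$$
The total variation distance between the laws of the two samples thus tends to $0$, while $f_1(0)-f_0(0)=tT/\sqrt n$. The two-point bound gives $\liminf nR_n(0)/T^2\ge t^2/4$, and $t$ is arbitrary.

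This proves the first assertion and the necessity of $\gamma>2$. Theorem 1 gives $\gamma\le2s+1$, and Theorem 4 realizes every $\gamma\in(2,2s+1]$. □
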